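\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{exm}{Example}
\newcommand{\E}{\mathrm E}
\newcommand{\Prob}{\mathrm P}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf A Square-Root Law and Near-Optimal Static Metering\\ for Highways Facing Rare Incidents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the maximum throughput of a highway whose capacity is reduced by rare incidents. The model is the cell transmission model with triangular fundamental diagrams, on a fixed number of homogeneous sections separated by ramps. Incidents strike the cells independently at rate $\lambda$ and have phase-type durations. We show that a long section loses capacity in proportion to $\sqrt\lambda$, although the average capacity of its cells falls only by $O(\lambda)$. The coefficient is the growth rate of a last-passage percolation. Suppose that the highway has at most $c/\lambda$ cells, for a small constant $c$, and that the ramp flows stay away from zero and from the ramp capacities. Then static local metering of every ramp comes within $O(\lambda)$ of the best controller, even one that knows all future incidents. For sections with length of order $\lambda^{-1/2}$, we also determine to order $\sqrt\lambda$ the stability region of every on/off metering configuration whose unmetered flows fit within the reduced capacities.
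\end{abstract}

\section{Introduction}

Jin, Kurzhanskiy and Amin \cite{jka} posed the following problem for a highway whose capacities fluctuate at random:
\begin{align}
\max&\quad\text{throughput}\tag{P0}\label{P0}\\
\text{s.t.}&\quad\text{the on-ramp queues have bounded time-average mean.}\nonumber
\end{align}
The operator chooses how much flow each on-ramp admits and which ramps are metered. In \cite{jka} the constraint is replaced by a sufficient Lyapunov condition. This gives a lower bound on the optimal value and, when a single cell is perturbed, a metering rule called the margin criterion. We consider a highway on which every cell is perturbed, and ask three questions. What is the optimal value itself? How does it depend on which ramps are metered? How much more could a dynamic controller achieve?

With constant capacities, the feasible demands form a polytope and no metering is needed to serve them \cite{gomes}. Optimality of local or decentralized metering is known in certain settings with deterministic capacities \cite{schmitt,pooladsanj}. With Markovian capacities, the results closest to ours are the stability tests of \cite{jka,ja} and related Lyapunov bounds for networks \cite{tang}. The tests of \cite{jka,ja} give the same verdict when all transition rates are multiplied by a constant. They therefore cannot distinguish short, frequent incidents from long, infrequent ones. We show that this distinction changes the leading term of the throughput loss.

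Let a section have $L$ cells, free-flow speed $\alpha$ and congestion wave speed $\beta$, and put $\kappa=\alpha\beta/(\alpha+\beta)$. Let incidents occur at rate $\lambda$ per cell and reduce the capacity by $\Delta$ for a random time $\tau$. Under the assumptions of Section~\ref{sec:model}, we prove that the section loses capacity
\begin{equation}\label{law}
\sqrt\lambda\,\Psi(x)+o(\sqrt\lambda)\qquad\text{as }\lambda\to0,\quad \sqrt\lambda\,L\to x\in[0,\infty].
\end{equation}
Here $\Psi$ is a percolation growth rate, with $0<\Psi(\infty)<\infty$. As the duration concentrates at its mean, $\Psi(x)$ tends to
\begin{equation}\label{bessel0}
2\Delta\,\E\tau\,\sqrt\kappa\;\frac{I_2(2x/\sqrt\kappa)}{I_1(2x/\sqrt\kappa)},
\end{equation}
where $I_1,I_2$ are modified Bessel functions. The following example indicates the size of the effect.

\begin{exm}
Take $\alpha=100$ km/hr and $\beta=20$ km/hr. Incidents occur at rate $0.06$ per km per hour, last about six minutes, and remove $2000$ veh/hr. The average capacity at any point then falls by about $12$ veh/hr. In contrast, the leading-order formulas \eqref{law}--\eqref{bessel0} give a loss of $227$ veh/hr for a 25-km section, $305$ veh/hr for a 50-km section, and $400$ veh/hr for an infinitely long one. We will see that a metered ramp makes two adjacent sections behave separately, while an unmetered ramp makes them behave as one.
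\end{exm}

Section~\ref{sec:model} defines the model. Section~\ref{sec:stab} shows that, for any Markovian capacity process, stability decomposes at the metered ramps up to an explicit error. Section~\ref{sec:max} turns to rare incidents and solves \eqref{P0}. The main contributions are:
\begin{itemize}
\item[(a)] the law \eqref{law}, for sections of every length (Theorem~\ref{thm:sqrt});
\item[(b)] optimality of static metering among all controllers up to $O(\lambda)$, for highways with at most $c/\lambda$ cells and ramp flows bounded away from zero and from the ramp capacities (Theorem~\ref{thm:static}), which reduces \eqref{P0} to a linear program (Corollary~\ref{cor:lp});
\item[(c)] for such ramp flows and sections with length of order $\lambda^{-1/2}$, the stability region to order $\sqrt\lambda$ of every configuration whose unmetered flows fit within the reduced capacities (Theorem~\ref{thm:config}). In this setting the margin criterion is asymptotically optimal.
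\end{itemize}

Several ideas come from earlier work. Expressing capacity through a best space-time path is the variational theory of Daganzo \cite{dag05}, applied to random networks in \cite{laval}. Interactions between random jams and voids were used in \cite{leclercq} to estimate merge capacity. Theorem~\ref{thm:dec} is in the spirit of the saturation rule \cite{bf}. The limiting percolation is the weighted Hammersley model \cite{cp}. With unit weights it is polynuclear growth \cite{ps}, for which square-root growth rates and Bessel formulas go back at least to \cite{bennett}. Our derivation of \eqref{bessel0} uses the matrix method of \cite{dehp}, and the invariant measure in it is a Poisson analogue of those in \cite{bcy,barr}. We claim no novelty for that calculation.

\section{Highway Traffic under Rare Incidents}\label{sec:model}

The highway consists of $M$ \emph{sections}. Section $j$ has $L_j$ identical cells of unit length, an on-ramp at its first cell, and possibly an off-ramp after its last cell. There are $K=\sum_jL_j$ cells. The subscript $j$ always refers to sections, and $k,l$ refer to cells. A cell inherits the parameters of its section.

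As in \cite{jka}, a fixed fraction $\rho_j\in(0,1]$ of the flow leaving section $j$ stays on the highway. Divide all flows, capacities, densities and queues of section $j$ by $\omega_j=\rho_1\cdots\rho_{j-1}$. This removes the off-ramps from the dynamics, and we work in these units throughout.

Cell $k$ has free-flow speed $\alpha_k$, wave speed $\beta_k$, nominal capacity $F_k$ and density $n_k\in[0,n_k^{\max}]$. The fundamental diagram is triangular:
$$n_k^{\max}=F_k/\alpha_k+F_k/\beta_k.$$
The capacity at time $t$ is $F_k-\Delta_k\xi_k(t)$, where $0\le\Delta_k<F_k$. The vector $\xi(t)\in\{0,1\}^K$ is a function of an irreducible finite Markov chain, whose state is called the mode. Put $\Delta^*=\max_k\Delta_k$.

The ramp at cell $k$ has inflow $v_k$, capacity $R_k$ and queue $q_k\ge0$. We also write $v_j,R_j,w_j$ for the data of the ramp of section $j$. The first ramp is the mainline entrance, and we assume $R_1\ge F_1$. The sending and receiving flows \cite{dag94} are
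$$
S_k=\min\{\alpha_kn_k,\,F_k-\Delta_k\xi_k\},\qquad T_k=\beta_k(n_k^{\max}-n_k).
$$
The ramp offers $D_k=R_k$ if $q_k>0$, and $D_k=\min\{v_k,R_k\}$ otherwise. Note that
\begin{equation}\label{tri}
\alpha_kn_k\le F_k\iff T_k\ge F_k.
\end{equation}
Let $f_k$ and $r_k$ be the flows leaving cell $k$ and its ramp, with $f_0=S_0=0$. Trajectories are absolutely continuous and satisfy, for almost every $t$,
$$
\dot q_k=v_k-r_k,\qquad \dot n_k=f_{k-1}+r_k-f_k .
$$

A \emph{configuration} $(v,w)$ sets $f_K=S_K$ and applies the priority rules described in \cite{jka}:
\begin{align*}
w_k=0\text{ (metered)}:&\quad f_{k-1}=\min\{S_{k-1},T_k\},\quad r_k=\min\{D_k,T_k-f_{k-1}\};\\
w_k=1\text{ (unmetered)}:&\quad r_k=\min\{D_k,T_k\},\quad f_{k-1}=\min\{S_{k-1},T_k-r_k\}.
\end{align*}
In both cases the inflow to cell $k$ is $\min\{S_{k-1}+D_k,T_k\}$. By convention $w_1=0$, and a cell without a ramp has $v_k=R_k=q_k=0$ and $w_k=1$.

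A \emph{controller} is any measurable choice of nonnegative flows with $f_k\le S_k$, $r_k\le D_k$ and $f_{k-1}+r_k\le T_k$. It may be coordinated, may hold back mainline traffic, and may depend on the entire future of $\xi$.

The queues are \emph{stable} if $\limsup_{t\to\infty}t^{-1}\int_0^t\E\sum_kq_k(s)\,ds$ is bounded uniformly over initial conditions. The throughput is then $J=\sum_j\omega_jv_j$. The \emph{load} and \emph{slack} of cell $k$ are
$$
\varphi_k=\sum_{l\le k}v_l,\qquad \eps_k=F_k-\varphi_k .
$$
Both are constant on each section.

The analysis in \cite{jka} assumes that unmetered ramps do not form queues. We use the following explicit sufficient condition:
\begin{equation}\tag{A}\label{A}
v_j<R_j\ \text{ for }j\ge2,\qquad A_k:=\sum_{l\le k}w_lv_l<F_k-\Delta_k\ \text{ for all }k.
\end{equation}
The second part is automatic when every ramp is metered.

Section~\ref{sec:max} concerns \emph{rare incidents}. Each cell independently alternates between normal periods, exponential with rate $\lambda$, and incidents. The incident durations are independent copies of a fixed phase-type variable $\tau$, for example an exponential one. Equivalently, each cell receives Poisson \emph{proposals} at rate $\lambda$, marked with durations, and ignores those that arrive during an incident. As $\lambda\to0$, only the lengths $L_j$ and the inflows may vary.

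\section{Stability analysis}\label{sec:stab}

For an interval of cells $B=\{a,\dots,b\}$ and a real vector $\eps$, consider the auxiliary system
\begin{equation}\label{aux}
\dot Y_k=\max\big\{\Delta_k\xi_k-\eps_k,\ \ \alpha_k(Y_{k-1}-Y_k)-\eps_k,\ \ \beta_{k+1}(Y_{k+1}-Y_k)-\eps_{k+1}\big\},\quad k\in B.
\end{equation}
Terms with an index outside $B$ are omitted. Start it from zero at time $s$, and let $G^+(s,t)$ and $G^-(s,t)$ be its largest and smallest coordinates at time $t$.

\begin{lem}\label{lem:g}
There is a constant $g_B(\eps)$ such that $G^\pm(0,t)/t\to g_B(\eps)$, almost surely and in mean, from every initial mode. For the stationary chain,
\begin{equation}\label{sandwich}
\E G^-(0,t)\le t\,g_B(\eps)\le \E G^+(0,t).
\end{equation}
Moreover, $g_B(\eps)$ is nondecreasing in $B$, nonincreasing in $\eps$, and drops by $c$ when $c$ is added to every $\eps_k$.
\end{lem}

\begin{proof}
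The right side of \eqref{aux} is Lipschitz, nondecreasing in the off-diagonal variables, and unchanged when a constant is added to all coordinates. Hence the comparison principle applies, $G^+$ is subadditive, and $G^-$ is superadditive.

Let $m(t)$ be the largest of all the $\alpha$- and $\beta$-terms. Suppose $m(t)\ge\Delta^*+\max_k|\eps_k|$. A coordinate whose equation contains a maximal term then has derivative $m(t)$, and no coordinate has a larger derivative. So that term cannot increase. Thus the differences $Y_k-Y_{k-1}$ stay bounded, and so does $G^+-G^-$.

Kingman's theorem gives the common limit and \eqref{sandwich}. The limit holds from every mode because every mode has positive stationary probability. The last claims follow by comparison.
\end{proof}

System \eqref{aux} is the dynamic programming equation of a \emph{walker} on $B$ that knows $\xi$ and moves backward in time. At cell $k$ it has three actions. It can stay, earning $\Delta_k\xi_k-\eps_k$ per unit time. It can head upstream, jumping to $k-1$ at rate $\alpha_k$ and paying $\eps_k$ per unit time. Or it can head downstream, jumping to $k+1$ at rate $\beta_{k+1}$ and paying $\eps_{k+1}$ per unit time. The value $Y_k(t)$ is its largest expected reward when it starts from $k$ at time $t$.

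When $B$ is section $j$, we call $\ell_j=g_B(0)$ its \emph{loss} and $\hat F_j=F_j-\ell_j$ its \emph{effective capacity}. Since the walker earns at rate at most $\Delta_j\max_{k\in B}\xi_k$, in steady state
\begin{equation}\label{crude}
0\le\ell_j\le\Delta_j\,\Prob(\text{section $j$ contains an incident}).
\end{equation}

The metered ramps cut the highway into \emph{stretches}. Each begins at a metered ramp and ends just before the next one, or at cell $K$. Stretches interact through voids, which travel downstream, and jams, which travel upstream. To bound these, let $\mathcal A_k$ and $\mathcal B_k$ denote convolution in time with the exponential densities of rates $\alpha_k$ and $\beta_k$. For the two-sided stationary chain, define
$$
z_k^-=\max\{\Delta_k\xi_k,\ \mathcal A_kz_{k-1}^-\},\qquad
z_k^+=\mathcal B_k\max\{\Delta_k\xi_k,\ z_{k+1}^+\},\qquad z_0^-=z_{K+1}^+=0 .
$$
These processes are stationary, ergodic and bounded by $\Delta^*$. For a stretch $B=\{a,\dots,b\}$, put
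$$
\eta_B(\eps')=\E\big(z_{a-1}^-+\eps'_a-(R_a-v_a)\big)_++\E\big(z_{b+1}^++\eps'_b-v_{b+1}\big)_+ .
$$
The first term is omitted if $a=1$, and the second if $b=K$.

\begin{thm}\label{thm:dec}
Let $\eps$ be the slack vector of the inflows $v$.
\begin{itemize}
\item[(i)] If $\varphi_j>\hat F_j$ for some section $j$, no controller stabilizes the queues.
\item[(ii)] A configuration satisfying \eqref{A} is unstable if $g_B(\eps)>0$ for some stretch $B$.
\item[(iii)] A configuration satisfying \eqref{A} is stable if there is a vector $\eps'$ with $0\le\eps'\le\eps$ such that $g_B(\eps')+\eta_B(\eps')<0$ for every stretch $B$.
\end{itemize}
\end{thm}

\begin{proof}
Put $Z_k=\sum_{l\le k}(q_l+n_l-F_l/\alpha_l)$, so that $\dot Z_k=\varphi_k-f_k$. Whenever $q_k=0$,
\begin{equation}\label{ids}
\varphi_k-\alpha_kn_k=\alpha_k(Z_{k-1}-Z_k)-\eps_k,\qquad
\varphi_k-T_k=\beta_k(Z_k-Z_{k-1})-\eps_k .
\end{equation}

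\emph{Part (i).} There are no ramps inside a section. Under any controller, the constraints $f_k\le S_k$ and $f_k\le T_{k+1}$ together with \eqref{ids} make $Z$ a supersolution of \eqref{aux} on section $j$. So $Z$ grows at least at rate $\ell_j-\eps_j>0$. Densities are bounded, so the mean total queue grows linearly.

\emph{Unmetered queues vanish.} Assume \eqref{A}. We claim that after a deterministic time, $T_k\ge A_k+\delta_k$ for some $\delta_k>0$, and $q_k=0$ if $w_k=1$. We use downward induction on $k$.

Always $\dot T_k\ge\beta_k(f_k-T_k)$. When $T_k\le F_k$, \eqref{tri} gives $S_k\ge F_k-\Delta_k$. The claim for $k+1$ then gives
$$
f_k=\min\{S_k,\,T_{k+1}-w_{k+1}v_{k+1}\}\ge A_k+\min\{F_k-\Delta_k-A_k,\ \delta_{k+1}\},
$$
with the second entries omitted for $k=K$. Take $\delta_k$ to be half of the last minimum. Then $T_k$ eventually stays above $A_k+\delta_k$. An unmetered ramp at $k$ has $A_k\ge v_k$, so its queue drains at rate at least $\min\{R_k-v_k,\delta_k\}$ and remains empty. This proves the claim. Let $t_0$ be a time after which it holds for every $k$.

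\emph{Part (ii).} For $t\ge t_0$,
\begin{equation}\label{Zdot}
\dot Z_k=\max\{\Delta_k\xi_k-\eps_k,\ \ \varphi_k-\alpha_kn_k,\ \ \varphi_k+w_{k+1}v_{k+1}-T_{k+1}\}.
\end{equation}
By \eqref{ids}, on a stretch $\{a,\dots,b\}$ this is \eqref{aux} with two additional terms in the maxima. They are $\varphi_a-\alpha_an_a$ at $k=a$ and, if $b<K$, $\varphi_b-T_{b+1}$ at $k=b$. So $Z$ is again a supersolution, and (ii) follows.

\emph{Part (iii): voids and jams.} Now $\varphi_k\le F_k$ and $D_k\ge v_k$ for all $k$. Let $p=(\varphi_k-\alpha_kn_k)_+$. When $p>0$, \eqref{tri} gives $T_k\ge\varphi_k$, so the inflow to cell $k$ is at least $\varphi_k-(\varphi_{k-1}-S_{k-1})_+$. The outflow is at most $\alpha_kn_k$. Hence
$$
\dot p\le\alpha_k\big((\varphi_{k-1}-S_{k-1})_+-p\big),\qquad (\varphi_k-S_k)_+\le\max\{\Delta_k\xi_k,p\}.
$$
Next let $p=(\varphi_k-T_k)_+$. When $p>0$, we have $\alpha_kn_k\ge\varphi_k$, and the inflow is at most $T_k$. By \eqref{Zdot},
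$$
\dot p\le\beta_k\big(\max\{\Delta_k\xi_k,(\varphi_{k+1}-T_{k+1})_+\}-p\big).
$$
These are the recursions that define $z^\pm$. Induction on $k$ gives, for $t\ge s\ge t_0$,
\begin{equation}\label{filters}
\varphi_k-S_k(t)\le z_k^-(t)+Ce^{-c(t-s)},\qquad \varphi_k-T_k(t)\le z_k^+(t)+Ce^{-c(t-s)}.
\end{equation}
The constants do not depend on the state at time $s$, and $z^\pm$ may be computed with $\xi$ set to zero before $s$.

\emph{Part (iii): drift.} Fix a stretch. Put $u=(\varphi_a+\eps_a'-\alpha_an_a)_+$ and $u'=(\varphi_b+\eps'_b-T_{b+1})_+$, with $u'=0$ if $b=K$. By \eqref{Zdot}, $Z-\int(u+u')$ is a subsolution of \eqref{aux} with parameter $\eps'$.

While $q_a>0$, the ramp offers $R_a$. Since $\varphi_a+\eps_a'\le F_a$, the argument used for voids gives
$$
\dot u\le\alpha_a\big((\varphi_{a-1}-S_{a-1}+\eps_a'-(R_a-v_a))_+-u\big).
$$
For $a=1$ the positive part is zero, because $R_1\ge F_1$.

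Let $W=\max_{k\in B}Z_k+\sum_{l=1}^KF_l/\alpha_l$, so that $q_a\le W\le C+\sum_{l\le a}q_l$. If $q_a(s)>R_aH$, then $q_a>0$ throughout $[s,s+H]$. Comparison, integration of the inequality for $u$, and \eqref{filters} then give
\begin{multline*}
W(s+H)-W(s)\le G^+(s,s+H)+C\\
+\int_s^{s+H}\Big[\big(z_{a-1}^-+\eps'_a-(R_a-v_a)\big)_++\big(z_{b+1}^++\eps'_b-v_{b+1}\big)_+\Big]dt,
\end{multline*}
with the same omissions as in $\eta_B$. Divide the right side by $H$ and take its conditional mean given the past. By Lemma~\ref{lem:g} and the ergodic theorem, this tends to $g_B(\eps')+\eta_B(\eps')<0$ as $H\to\infty$, uniformly over the mode at time $s$. Fix $H$ so large that the conditional mean increment of $W$ is at most $-1$.

If instead $q_a(s)\le R_aH$, then $W(s)\le C+\sum_{l<a}q_l(s)$. The increments of $W$ over a window are bounded in either case. Therefore
$$
\E W(s+H)^2-\E W(s)^2\le-2\,\E W(s)+C\Big(1+\sum_{l<a}\E q_l(s)\Big),
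$$
where $C$ does not depend on the initial condition. Sum over $s=t_0,t_0+H,\dots$, and note that the queues are Lipschitz in time. This bounds the time average of $\E q_a$ in terms of the averages for the upstream queues. Induction over the stretches, starting upstream, proves (iii).
\end{proof}

For mild perturbations the error $\eta_B$ vanishes. This gives an exact result for any Markovian capacity process.

\begin{cor}
Suppose $\min\{v_j,R_j-v_j\}>2\Delta^*$ for $j\ge2$. If $\varphi_j<\hat F_j$ for all $j$, metering every ramp is stabilizing. If $\varphi_j>\hat F_j$ for some $j$, no controller is.
\end{cor}

\begin{proof}
Use Theorem~\ref{thm:dec} with $\eps'_j=\min\{\eps_j,\Delta^*+\delta\}$ for a small $\delta>0$. Then $\eta_B=0$ because $z^\pm\le\Delta^*$, and $\ell_j<\eps_j'$ by \eqref{crude}.
\end{proof}

\section{Max-throughput problem}\label{sec:max}

From now on incidents are rare in the sense of Section~\ref{sec:model}, and $\Delta_k$ may be any number in $[0,F_k)$. We first show that static metering loses very little. The reason is that most jams and voids have spread out by the time they reach a ramp, so the ramp can absorb them.

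\begin{thm}\label{thm:static}
For each $\theta>0$ there are $c,C>0$, independent of $\lambda$ and of the lengths $L_j$, with the following property. Suppose $\lambda K\le c$ and $\theta\le v_j\le R_j-\theta$ for $j\ge2$. If $\varphi_j\le\hat F_j-C\lambda$ for all $j$, metering every ramp is stabilizing. If $\varphi_j>\hat F_j$ for some $j$, no controller is.
\end{thm}

\begin{proof}
We first show that, for $\lambda K$ small enough,
\begin{equation}\label{moment}
\E(z_k^\pm-\theta/2)_+\le C_1\lambda\qquad\text{for all }k.
\end{equation}
Let $\bar\xi_l(t)\ge\xi_l(t)$ count the proposals at cell $l$ that cover time $t$. Replacing maxima by sums gives $z_k^\pm\le\bar z:=\sum_l\Delta_l\,p_l*\bar\xi_l$. Here $p_l$ is the law of a sum of at least $|l-k|$ independent exponentials, with at most $M$ distinct rates. An Erlang density with $n$ phases of rate $r$ is at most $r/\sqrt n$. Hence $\|p_l\|_\infty\le C|l-k|^{-1/2}$ for $l\ne k$.

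The variable $\bar z$ is a Poisson shot noise. Its $m$th cumulant is
$$
c_m=\lambda\sum_l\Delta_l^m\,\E\int(p_l*1_{[0,\tau]})^m\,dt\le C\lambda\,\E(\tau+\tau^m)\sum_l(1+|l-k|)^{-(m-1)/2}.
$$
Thus $c_1\le C\lambda K$, $c_2\le C\lambda\sqrt K$ and $c_4\le C\lambda$. If $c_1\le\theta/4$, then $(\bar z-\theta/2)_+\le(4/\theta)^3(\bar z-c_1)^4$. The fourth central moment is $c_4+3c_2^2=O(\lambda+\lambda^2K)$, which proves \eqref{moment}.

Now take $C=3C_1$ and $\eps'_j=\ell_j+C\lambda$. By \eqref{crude}, $\ell_j\le\Delta_j\lambda L_j\E\tau$, so $\eps'_j\le\theta/2$ if $c$ is small. Every stretch is a single section, with $g_B(\eps')=-3C_1\lambda$ and $\eta_B(\eps')\le2C_1\lambda$. Apply Theorem~\ref{thm:dec}(iii) and (i).
\end{proof}

\subsection{Stability region of a configuration}

We next find the limit of $g_B$ when space and time are measured in units of $\lambda^{-1/2}$. Let $B$ be a run of consecutive sections, represented by adjacent intervals of lengths $x_j>0$ that fill $[0,X]$. Given numbers $e_j$, regard $\alpha,\beta,\Delta,e$ as piecewise constant functions on $[0,X]$. At a shared endpoint, $e$ takes the smaller of its two values, so $e$ is lower semicontinuous.

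A path $\pi:[0,H]\to[0,X]$ is \emph{admissible} if
$$
t+\int_0^{\pi(t)}\frac{dy}{\alpha(y)}\qquad\text{and}\qquad t-\int_0^{\pi(t)}\frac{dy}{\beta(y)}
$$
are nondecreasing. In other words, its velocity lies between $-\alpha$ and $\beta$. Place a unit-intensity Poisson process on the strip $[0,X]\times\mathbb R$. A point at position $y$ has weight $\Delta(y)\tau$, with independent copies of $\tau$. Define
$$
V_H=\sup_{\pi\text{ admissible}}\Big\{\text{total weight on the graph of }\pi-\int_0^He(\pi(t))\,dt\Big\}.
$$
By subadditivity, $V_H/H$ converges in mean to a constant $\Gamma_B(e)$. For a single section of length $x$ we write $\Gamma_B(e)=\Psi_j(x)-e_j$.

\begin{prp}\label{prp:lpp}
Let $\lambda\to0$ with $\sqrt\lambda L_j\to x_j\in(0,\infty)$ and $\eps_j/\sqrt\lambda\to e_j\in\mathbb R$ for the sections in $B$. Then $g_B(\eps)/\sqrt\lambda\to\Gamma_B(e)$.
\end{prp}

\begin{proof}
Place the cells of section $j$ evenly in its interval, and multiply the walker's time by $\sqrt\lambda$. Consider a window of fixed rescaled length. With probability tending to one, no proposal in it is ignored and no incident overlaps its ends. So the incidents, marked with their durations, converge in law to the Poisson configuration. By Skorokhod's representation we may assume almost sure convergence. All rewards are bounded in absolute value by a constant plus the total weight of the proposals that meet the window. This bound is uniformly integrable, so it suffices to work with a fixed convergent sequence of configurations.

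\emph{Upper bound.} We claim that $\limsup G^+\le V_H$ on a window of length $H$. Let $k_t$ be the walker's position in unscaled time. Under any strategy, each of
$$
t+\sum_{l\le k_t}1/\alpha_l\qquad\text{and}\qquad t-\sum_{l\le k_t}1/\beta_l
$$
is a nondecreasing process plus a martingale of variance $O(t)$. By Doob's inequality, the rescaled martingales tend to zero uniformly on the window, in probability.

If the claim failed, there would be a sequence of trajectories with vanishing martingale parts and rewards at least $V_H+\delta$, for some $\delta>0$. A subsequence converges uniformly to an admissible path $\pi$. Any incident visited infinitely often along this subsequence lies on $\pi$. By lower semicontinuity, the costs are asymptotically at least $\int e(\pi)$. So the rewards are asymptotically at most $V_H$, a contradiction.

\emph{Lower bound.} Let $H_0$ exceed the time needed to cross the strip in either direction, and use a window of length $H_0+H$. Take a path that is nearly optimal for the last $H$ time units.

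Between two consecutive collected points, let $y$ be a location on the path where $e$ is least. Replace this piece by a full-speed leg to $y$, a wait at $y$, and a full-speed leg to the next point. This does not raise the cost: $e-e(y)$ is nonnegative along the old piece, which crossed the same ground no faster. Treat the first and last pieces in the same way, with one leg omitted.

Almost surely no two Poisson points are joined by a single full-speed leg. So the wait between two points is positive if $y$ lies between them. Otherwise, a zero wait becomes positive when $y$ is moved slightly toward them. Borrow a little time from each of these waits and from the two ends of the path. At arbitrarily small cost, we obtain a finite itinerary of full-speed legs and stops of positive duration, with every collected point inside a stop.

From any cell, the walker can join this itinerary within the first $H_0$ time units and follow it. A wait at a section boundary is made on the cheaper side. By the law of large numbers, the durations of the legs converge to their planned values. With probability tending to one, the walker therefore collects each selected incident in full. Thus $\liminf G^-$ is at least a copy of $V_H$ minus $H_0\max_j|e_j|$.

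By \eqref{sandwich},
$$
\frac{\E V_H-H_0\max_j|e_j|}{H+H_0}\le\liminf\frac{g_B}{\sqrt\lambda}\le\limsup\frac{g_B}{\sqrt\lambda}\le\frac{\E V_H}{H}.
$$
Let $H\to\infty$.
\end{proof}

Suppose now that the slacks satisfy $\eps_j/\sqrt\lambda\to e_j\in(-\infty,\infty]$. Call section $j$ \emph{critical} if $e_j<\infty$. A \emph{critical stretch} is a maximal run of consecutive critical sections joined by unmetered ramps.

\begin{thm}\label{thm:config}
Let $\lambda\to0$ with $\sqrt\lambda L_j\to x_j\in(0,\infty)$ and $\eps_j/\sqrt\lambda\to e_j\in(-\infty,\infty]$ for every $j$. Fix $w$. Suppose that the limiting inflows satisfy \eqref{A}, and that $v_j>0$ in the limit for $j\ge2$.
\begin{itemize}
\item[(i)] If $\Gamma_B(e)<0$ for every critical stretch $B$, the queues are stable for all small $\lambda$.
\item[(ii)] If $\Gamma_B(e)>0$ for some critical stretch $B$, they are unstable for all small $\lambda$.
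\end{itemize}
\end{thm}

\begin{proof}
Part (ii) follows from Proposition~\ref{prp:lpp}, monotonicity of $g_B$ in $B$, and Theorem~\ref{thm:dec}(ii).

For (i), every critical section has $e_j>\Psi_j(x_j)\ge0$, so $\eps\ge0$ for small $\lambda$. Fix a stretch $B$ and truncate $e$ at a level $N$. We claim that $\Gamma_B(e\wedge N)<0$ for large $N$. This is clear if $B$ has no critical section.

Otherwise, fix $H$ and let $N\to\infty$. Nearly optimal paths for $V_H$ spend time $O(1/N)$ outside the closed set formed by the critical sections. Their limit paths therefore stay in one critical stretch. By the semicontinuity argument in Proposition~\ref{prp:lpp}, $V_H$ decreases to the maximum of its values on the critical stretches in $B$. After division by $H$, the mean of this maximum tends to a negative number as $H\to\infty$. Since $\Gamma_B\le\E V_H/H$, the claim follows.

Put $\eps'=\eps\wedge(N\sqrt\lambda)$. Proposition~\ref{prp:lpp} gives $g_B(\eps')\le-c\sqrt\lambda$ for some $c>0$. Since $\lambda K\to0$ and $\eps'\to0$, \eqref{moment} gives $\eta_B(\eps')=O(\lambda)$. Apply Theorem~\ref{thm:dec}(iii).
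\end{proof}

This identifies configurations that are optimal to order $\sqrt\lambda$. Suppose that $w$ satisfies \eqref{A} and meters every ramp that lies between two critical sections. Then the condition in (i) reads $e_j>\Psi_j(x_j)$ for all $j$. By Theorem~\ref{thm:dec}(i), no controller succeeds if one of these inequalities is reversed.

The margin criterion of \cite{jka}, in its two-cell form, meters ramp $j$ when $R_j-v_j>F_{j-1}-\varphi_{j-1}$. The right side tends to zero when section $j-1$ is critical. So \emph{in the setting of Theorem~\ref{thm:config}, the margin criterion applied ramp by ramp is asymptotically optimal among all controllers, provided its configuration satisfies \eqref{A}.}

\subsection{Capacity of a section}

Fix a section and drop the index $j$. We use the following result of Cator and Pimentel \cite[Theorem 1.1]{cp}. Give the points of a unit-intensity planar Poisson process independent weights distributed as $\tau$, where $\int_0^\infty\sqrt{\Prob(\tau>s)}\,ds<\infty$. There is a constant $\gamma\in(0,\infty)$ such that, for $a,b>0$, the largest weight of an increasing chain in $[0,ra]\times[0,rb]$, divided by $r$, converges to $\gamma\sqrt{ab}$. The convergence holds almost surely and in expectation. Put $\Psi(0)=0$ and $\Psi(\infty)=\Delta\gamma\sqrt\kappa$.

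\begin{thm}\label{thm:sqrt}
If $\lambda\to0$ and $\sqrt\lambda L\to x\in[0,\infty]$, then $\ell/\sqrt\lambda\to\Psi(x)$. In particular,
$$
\hat F=F-\Delta\gamma\sqrt{\kappa\lambda}+o(\sqrt\lambda)
$$
whenever $\sqrt\lambda L\to\infty$, however fast $L$ grows.
\end{thm}

\begin{proof}
The case $x=0$ follows from \eqref{crude}, and the case $0<x<\infty$ is Proposition~\ref{prp:lpp}. Let $x=\infty$ and, by scaling, $\Delta=1$.

The paths with duration $t$ and displacement $d$ from a given point fill a parallelogram. In the coordinates $(y+\alpha t,\beta t-y)$, which multiply areas by $\alpha+\beta$, it is a rectangle and admissible paths are increasing. So the best weight is asymptotically
\begin{equation}\label{shape}
\gamma\sqrt\kappa\sqrt{(t+d/\alpha)(t-d/\beta)}\le\gamma\sqrt\kappa\,t-\sigma d,\qquad \sigma:=\tfrac12\gamma\sqrt\kappa\,(1/\beta-1/\alpha).
\end{equation}

\emph{Lower bound.} A strip of width $2\kappa t$ contains a column of these parallelograms with $d=0$, placed tip to tip. Hence $\sup_{x<\infty}\Psi(x)\ge\gamma\sqrt\kappa$. Since $\ell$ is nondecreasing in $L$, we get $\liminf\ell/\sqrt\lambda\ge\gamma\sqrt\kappa$.

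\emph{A block estimate.} The walker's value is monotone and subadditive in the reward field. We may therefore split the proposals into classes and treat each class separately, with reward $1$ wherever a proposal of the class is active. Consider a class with rate at most $\nu\le1$ per cell and durations at most $h$. Let $\ell'$ be its growth rate on $L$ cells. Extend the proposals to all of $\mathbb Z$.

Drive the walker by two Poisson clocks of rates $\alpha$ and $\beta$, common to all cells. It can step upstream only at rings of the first clock, and downstream only at rings of the second. Its reward is at most that of the best path allowed by the clocks.

Fix $H\ge1$ and $s\in\mathbb R$. Cut time into blocks of length $t_*=H/\sqrt\nu$, and cut $\mathbb Z$ into intervals of $\lceil t_*\rceil$ cells. Proposals that overlap a block boundary contribute at most $2h$ per block. For a given block and interval, let $U$ be the maximum, over allowed paths starting in the interval, of
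$$
(\text{total duration of the proposals inside the block that the path meets})+s\sqrt\nu\,(\text{displacement}).
$$
If the clocks ring $N$ times in the block, the path ends in one of at most $3+2N/t_*$ intervals.

Different blocks are independent and the model is translation invariant. Let $\theta>0$, and sum over the possible sequences of intervals. The best total over $n$ blocks from a given interval then has $\theta$-exponential moment at most $(\E[(3+2N/t_*)e^{\theta U}])^n$. A walker confined to $L$ cells has bounded total displacement, so the terms involving $s$ do not affect its growth rate. Jensen's inequality gives, for every $L$,
\begin{equation}\label{block}
\frac{\ell'}{\sqrt\nu}\le\frac{2h}{H}+\frac1{\theta H}\log\E\big[(3+2N/t_*)e^{\theta U}\big].
\end{equation}
Given $N$, the number of reachable proposals is Poisson with mean at most $H^2(2+2N/t_*)$. Also, $N/t_*$ has exponential moments of every order, bounded uniformly in $t_*\ge1$. Hence, for fixed $H,h,s$, so does $U$, uniformly in $\nu$.

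\emph{Long incidents.} Take $H=1$, $s=0$ and $\theta=1/h$ in \eqref{block}. Then $\theta U$ is at most the number of reachable proposals, so $\ell'\le Ch\sqrt\nu$ with $C$ depending only on $\alpha$ and $\beta$. Apply this to the classes $n-1<\tau\le n$. For an integer $h$, the proposals longer than $h$ contribute at most
$$
C\sqrt\lambda\sum_{n>h}n\sqrt{\Prob(\tau>n-1)}.
$$
The infinite sum is justified because, for fixed $L$, proposals longer than $n$ contribute at most $\lambda L\,\E[\tau;\tau>n]\to0$. Phase-type laws have exponential tails, so the displayed sum tends to zero as $h\to\infty$.

\emph{Short incidents.} For the class $\tau\le h$, take $\nu=\lambda$ and $s=\sigma$. Let $\lambda\to0$ with $H$ fixed. Then $N/t_*\to\alpha+\beta$. The upper-bound argument of Proposition~\ref{prp:lpp} shows that $U$ is asymptotically at most $U_H$. Here $U_H$ is the best value of weight plus $\sigma$ times displacement over admissible paths of duration $H$ starting in $[0,H]$, with weights $\tau1_{\{\tau\le h\}}$. The exponential moment bounds allow us to pass to the limit in \eqref{block}.

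Given $\delta>0$, each such path lies in one of a finite family of parallelograms whose tips are within $\delta H$ of its endpoints. The family scales with $H$. By \eqref{shape}, $(U_H/H-\gamma\sqrt\kappa)_+\to0$ in probability as $H\to\infty$. Moreover, the relevant region contains a chain of $n$ points with probability at most $(CH^2)^n/(n!)^2$. So every exponential moment of $U_H/H$ is bounded in $H$.

Take $\theta=\Lambda/H$ in \eqref{block}. Letting $\lambda\to0$ and then $H\to\infty$ gives
$$
\limsup_{\lambda\to0}\ \sup_L\ \ell'/\sqrt\lambda\le\gamma\sqrt\kappa+\Lambda^{-1}\log\big(3+2(\alpha+\beta)\big).
$$
Finally let $\Lambda\to\infty$, and then $h\to\infty$.
\end{proof}

The proof also shows that $\Psi(x)$ increases to $\Psi(\infty)$. The next result estimates $\Psi$ explicitly. Put
$$
\psi(x)=2\sqrt\kappa\,\frac{I_2(2x/\sqrt\kappa)}{I_1(2x/\sqrt\kappa)},\qquad \psi(\infty)=2\sqrt\kappa .
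$$

\begin{prp}\label{prp:bessel}
The growth rate of the strip of width $x$ with unit weights is $\psi(x)$. Consequently, for $x\in(0,\infty]$,
\begin{equation}\label{bounds}
\Delta\,\E\tau\;\psi(x)\le\Psi(x)\le\Delta\int_0^\infty\sqrt{\Prob(\tau>s)}\;\psi\big(x\sqrt{\Prob(\tau>s)}\big)\,ds .
\end{equation}
\end{prp}

\begin{proof}
The shear $t\mapsto t+\frac y2(1/\alpha-1/\beta)$ preserves the strip, areas and the growth rate. It makes both speed limits equal to $c=2\kappa$. The best weight of a path ending at $(y,t)$ is then a step function of $y$, which evolves as follows. Each Poisson point creates an up-step moving left and a down-step moving right, both at speed $c$. Steps annihilate when they meet, and disappear at the walls. The integral of the height grows at rate $c$ times the number of steps. By comparison with the flat initial state, the growth rate is $c/x$ times the mean number of steps under any invariant law for which this mean is finite.

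We construct such a law. Let $P$ be the matrix with entries $P_{n,n+1}=1$ for $n\ge0$ and zeros elsewhere. Let $Q=P^{T}$, and let $\Pi$ be the projection on coordinate $0$. Then $PQ=I$ and $QP=I-\Pi$. Write $\langle\cdot\rangle$ for the $(0,0)$ entry, so that $\langle Q\cdots\rangle=\langle\cdots P\rangle=0$. Put $a=(2c)^{-1/2}$ and $A=a(P+Q)$. To steps at $y_1<\dots<y_n$ assign the density
$$
\mu=a^n\big\langle e^{y_1A}M_1e^{(y_2-y_1)A}M_2\cdots M_ne^{(x-y_n)A}\big\rangle,
$$
where $M_i=P$ for an up-step and $M_i=Q$ for a down-step. Let $\mu[y;W]$ be the same expression with a matrix $W$ inserted at position $y$.

No flux enters through the walls, since $\langle Q\cdots\rangle=\langle\cdots P\rangle=0$. The flux of newly created pairs is correct, since $2ca^2PQ=I$. The remaining balance equation is
\begin{equation}\label{balance}
c\sum_{\rm up}\partial_{y_i}\mu-c\sum_{\rm down}\partial_{y_i}\mu+\int_0^x\mu[y;2ca^2QP-I]\,dy+ca\,\mu[0;P]+ca\,\mu[x;Q]=0 .
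\end{equation}
Its terms describe transport, gain by annihilation, loss by creation, and exits through the walls.

We have $[A,P]=-a\Pi$ and $[A,Q]=a\Pi$. So each transport term is $\mu$ with $M_i$ replaced by $-ca\Pi$. The integrand is $\mu[y;-\Pi]$. Now let $W=ca(P-Q)$. Then $[A,W]=-\Pi$ and $[P,W]=[Q,W]=-ca\Pi$. Thus the integrand is the derivative of $y\mapsto\mu[y;W]$, and the transport terms are its jumps. Their sum is
$$
\mu[x;W]-\mu[0;W]=-ca\,\mu[x;Q]-ca\,\mu[0;P],
$$
which proves \eqref{balance}.

The total mass of $\mu$, with an extra factor $s$ for each step, is $\langle e^{(1+s)xA}\rangle$. Counting Dyck paths shows that this equals $\mathcal Z(2(1+s)ax)$, where $\mathcal Z(r)=2I_1(r)/r$. The mass and the total jump flux are finite, and the process is nonexplosive. So $\mu$ normalizes to an invariant law of this piecewise-deterministic process \cite[\S34]{davis}. Since $\mathcal Z'/\mathcal Z=I_2/I_1$, the mean number of steps is $2ax\,I_2(4ax)/I_1(4ax)$. Multiplying by $c/x$ gives $\psi(x)$.

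For the lower bound in \eqref{bounds}, choose the path without looking at the weights. For the upper bound, follow \cite{martin}: write $\tau=\int_0^\infty1_{\{\tau>s\}}\,ds$ and optimize separately for each $s$. By scaling, unit weights at intensity $p$ have growth rate $\sqrt p\,\psi(x\sqrt p)$. The finite-horizon rates are at most $xp$, so dominated convergence applies. The case $x=\infty$ follows by letting $x\to\infty$.
\end{proof}

For exponential durations, \eqref{bounds} gives $2\,\E\tau\le\gamma\le4\,\E\tau$. For Erlang durations with a fixed mean, both bounds converge to \eqref{bessel0} as the number of phases grows.

\begin{exm}
Take $M$ critical sections with common values of $\alpha$, $\beta$, $\Delta>0$, $x$ and $e$. Assume the hypotheses of Theorem~\ref{thm:config} with the interior ramps unmetered. The stability threshold is then $e=\Psi(Mx)$. With every ramp metered it is $e=\Psi(x)$. By \eqref{bounds}, $\Psi(x)\sim\Delta x\,\E\tau$ as $x\to0$. So metering divides the loss by a factor that approaches $M$ for small $x$. The factor tends to $1$ as $x\to\infty$. This gain requires neither a capacity drop nor blocked off-ramps.
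\end{exm}

We can now solve \eqref{P0}, subject to minimum admission rates at the ramps.

\begin{cor}\label{cor:lp}
Restrict the inflows to a fixed box $\underline d\le v\le d$, with $0<\underline d_j\le d_j<R_j$ for $j\ge2$. Suppose that the loads of $\underline d$ are strictly below the nominal capacities. Let $\lambda\to0$ with $\lambda K\to0$ and $\sqrt\lambda L_j\to x_j\in[0,\infty]$. Then the value of \eqref{P0} is
$$
\max\Big\{\sum_j\omega_jv_j:\ \underline d\le v\le d,\ \ v_1+\dots+v_j\le F_j-\sqrt\lambda\,\Psi_j(x_j)\text{ for all }j\Big\}+o(\sqrt\lambda).
$$
The supremum of the throughput over all controllers exceeds that obtained by metering every ramp by at most $O(\lambda)$.
\end{cor}

\begin{proof}
Consider the same linear program with right sides $\hat F_j-C\lambda$, and with right sides $\hat F_j$. By Theorem~\ref{thm:static}, the best throughput with every ramp metered, the value of \eqref{P0}, and the supremum over all controllers lie between these two values. Since $\underline d$ is strictly feasible, the value of the program is Lipschitz in its right sides near $(F_j)$. Theorem~\ref{thm:sqrt} completes the proof.
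\end{proof}

\section{Concluding remarks}

For triangular fundamental diagrams and rare independent incidents, the capacity of a section is governed by a last-passage percolation. A metered ramp with enough flow and spare capacity cuts the percolation strip, and this accounts for the whole leading-order benefit available to any controller. On a long section, halving the incident durations is worth as much as dividing the incident rate by four.

Several questions remain open. We have no closed form for $\gamma$ with exponential durations, and no rate for the error in \eqref{law}. Theorem~\ref{thm:static} does not cover highways with more than $c/\lambda$ cells, and Theorem~\ref{thm:config} does not cover configurations that violate \eqref{A}. We have not treated other fundamental diagrams, or a number of ramps that grows as $\lambda\to0$.

\end{document}
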